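# Hierarchical Inference on Reversible Data Streams: Tight Regret without a Gap or Mixing Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), a device runs a small model and offloads a sample whenever the model's confidence falls below a learned threshold. Known worst-case regret bounds deteriorate when the confidence values are numerous or closely spaced. We ask whether this dependence can be removed when the samples come from a process in equilibrium. We model such a process as a stationary reversible Markov chain that is unknown, hidden, and may mix arbitrarily slowly. The errors of the small model remain arbitrary. We prove that the minimax regret over $n$ samples is $n^{2/3}$ up to logarithmic factors, both with full feedback and when only offloaded samples yield feedback. The upper bounds rest on a result of independent interest: the binary search tree built from any stationary reversible chain has height $\tilde O(n^{2/3})$, and this exponent is optimal.

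## I. Introduction

Consider an Edge Device (ED) with a small classifier (S-ML) and access to an accurate but costly classifier on a server. Moothedath, Champati and Gross [1] posed the choice of the offloading threshold as an online learning problem. Their algorithm HIL-F has regret $\sqrt{n\ln(1/\lambda_{\min})/2}$ with full feedback. Their algorithm HIL-N has regret $O(n^{2/3}\ln^{1/3}(1/\lambda_{\min}))$ with no local feedback. Here $\lambda_{\min}$ is the smallest gap between distinct confidence values.

Some such parameter is unavoidable in the worst case, because the confidences can perform a binary search around the best threshold. This is unlikely for independent samples or for the shuffled datasets tested in [1]. A sensor, however, may watch a scene whose correlations outlast the deployment. Still, a binary search has a direction in time, and a scene in equilibrium has none. We therefore ask: *is time reversibility alone enough to remove $\lambda_{\min}$, and at what regret?*

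Our contributions are as follows.

- The intervals maintained in [1] are the leaves of a binary search tree. We bound its expected height by $O(n^{2/3}\ln^2 n)$ for every stationary reversible chain.
- We give a full feedback algorithm, HIL-S, with regret $O(n^{2/3}\ln^2n)$.
- We construct a reversible chain on which every algorithm has regret $\Omega(n^{2/3})$, even with full feedback. If the mixing time is at most $\tau\le n$, the full feedback minimax regret is $\tilde\Theta(\sqrt n+\tau^{2/3})$.
- We give a no-local feedback algorithm, HIL-C, with regret $\tilde O(n^{2/3})$.

Sections II and III cover earlier work and the model, and Section IV presents the height bound. Sections V and VI treat the two feedback settings, Section VII gives running times, and Section VIII concludes. Longer proofs are in the appendices.

## II. Related Work

***HI Learning:*** After [1], regret $O(n^{2/3}N^{1/3})$ was obtained for $N$ distinct confidences [2]. Logarithmic regret was obtained for finitely many confidences under a monotone stochastic error model [3]. No-local feedback is an instance of apple tasting, where the regret is $O(\sqrt{dn\ln n})$ for Littlestone dimension $d$ [4]. Real thresholds have $d=\infty$, so none of these bounds is uniform over our model.

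***Restricted Arrivals:*** Thresholds are learnable with arbitrary labels when inputs are independent [5], smoothed [6], or drawn from suitably constrained conditional laws [7]. Reversible arrivals with a spectral gap appear in [8]. We assume neither smooth conditional laws nor a spectral gap.

***Reversible Chains:*** Independent keys give a search tree of logarithmic height [9]. We know of no earlier bound for all reversible chains. The closest themes are Ball's Markov type [10], the recent theorem that nontrivial Markov type forces superreflexivity [11], and symmetric random walks on homeomorphisms of the line [12]. These suggested our lower bound, whose use of Ramsey's theorem is standard. Our comparison of one-sided and two-sided gaps adapts Sparre Andersen's argument for records [13].

***Online Learning:*** HIL-S combines chaining [14], the Prod update [15] and skip lists [16]. HIL-C uses label-efficient estimates [17], online gradient ascent [18], geometric covering intervals [19], and the idea of safely improving a baseline [20]. Its random trials at many time scales follow [21], [22].

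## III. System Model and Problem Statement

The samples $X_1,X_2,\dots$ form a stationary Markov chain on a finite set. Its transition matrix $P$ and stationary law $\pi$ satisfy $\pi(x)P(x,y)=\pi(y)P(y,x)$. The ED sees only the confidence $p_t=p(X_t)\in[0,1]$. Nothing is assumed about the number of states or the function $p$.

### Costs and Feedback

Let $Y_t=1$ if the S-ML is wrong in round $t$, and $Y_t=0$ otherwise. The labels $Y_t$ may depend on the entire chain in any way, but not on the algorithm's coins. Accepting the local inference costs $Y_t$, and offloading costs a constant $\beta\in(0,1)$. Under *full feedback*, $Y_t$ is revealed after every decision. Under *no-local feedback*, it is revealed only after offloading.

### Problem Statement

Put $g_t=\beta-Y_t$. Accepting with probability $q_t$ costs $\beta-q_tg_t$ in expectation. A threshold $\theta\in[0,1]$ accepts when $e_t(\theta)=\mathbb 1(p_t\ge\theta)$ equals one. With $\theta^*$ the best threshold in hindsight, the regret is
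$$R_n=\mathbb E\sum_{t=1}^n\big(e_t(\theta^*)-q_t\big)g_t .$$
We seek the smallest bound valid for all chains and labels. Throughout, $n\ge3$ is known, $C$ denotes absolute constants, and $\tilde O$ hides powers of $\ln n$ only.

## IV. Background and Preliminary Analysis

*Stationarity is not enough:* Let the state be a binary word that gains a Bernoulli($\beta$) bit in each round and restarts after length $2n$. Let $Y_t$ be its last bit, and $p_t$ the midpoint of the dyadic interval encoded by the earlier bits. Every algorithm pays $\beta n$ in expectation. With probability at least $1/2$ there is no restart, and then some threshold offloads exactly the errors. Hence $R_n\ge\beta(1-\beta)n/2$.

*Depth:* As in [1], cut the line at the observed values. We use intervals $(a,b]$, starting from $(-1,2]$. The *depth* $D(\theta)$ is the number of rounds that split the interval containing $\theta$. Then $H=\max_\theta D(\theta)$ is the height of the search tree. Depth is subadditive: it is at most the sum of the depths computed afresh on consecutive blocks of rounds.

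The exponent $2/3$ comes from the cube in the following inequality, whose right side is a Cramér–von Mises distance.

**Lemma 1.** *Let $\mu,\nu$ be probability measures with continuous, piecewise linear distribution functions $F,G$. Let $V(\mu,\nu)$ be the supremum of $\sum_i|\mu(I_i)-\nu(I_i)|^3$ over disjoint intervals $I_i$. Then*
$$V(\mu,\nu)\le48\int(F-G)(F\,dF-G\,dG).$$

*Proof.* Put $\Delta=F-G$ and $S=F+G$. Integrating by parts, the integral equals $\frac12\int\Delta\,d(\Delta S)=\frac14\int\Delta^2dS$. Since $dS\ge|d\Delta|$,
$$\int_a^b\Delta^2dS\ge\tfrac13|\Delta(b)^3-\Delta(a)^3|\ge\tfrac1{12}|\Delta(b)-\Delta(a)|^3 .$$
Sum over the intervals. ∎

**Theorem 1.** *For every stationary reversible chain, every length $m$ and every $L\ge1$,*
$$\mathbb P\big(H>CLm^{2/3}\ln(2m)\big)\le m^2e^{-L}.$$

*Proof.* See Appendix A.

**Corollary 1.** *Keep each of the $n$ rounds independently with probability $\epsilon\ge1/n$. The kept values have expected height $O((\epsilon n)^{2/3}\ln^2n)$.*

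*Proof.* Continued indefinitely, the kept samples form a stationary reversible chain with matrix $\sum_{r\ge1}\epsilon(1-\epsilon)^{r-1}P^r$. Divide it into blocks of length $\lceil\epsilon n\rceil$. With $L=4\ln n$, the bound of Theorem 1 holds for the first $n$ blocks except with probability $1/n$. The first $n$ rounds meet at most two blocks in expectation. Now use subadditivity. ∎

## V. Full Feedback

HIL-F keeps one partition and weights intervals by their length. HIL-S keeps nested partitions and ignores length.

**Algorithm 1 (HIL-S).** Let $J=\lfloor\log_2n\rfloor$ and $\eta_j=2^{-1-j/2}$. Each level $j=0,\dots,J$ starts with the interval $(-1,2]$ of weight 1. In round $t$:

1. Draw a rank with $\mathbb P(\text{rank}\ge j)=2^{-j}$. Cut every level up to this rank at $p_t$. Each part of a split interval receives half its weight.
2. Let $\ell_j$ be the largest level-$j$ endpoint that is at most $p_t$, and let $\ell_{J+1}=-1$. Let $f_{j,t}$ be the fraction of level-$j$ weight in $(\ell_{j+1},\ell_j]$.
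3. Put $s_t=\sum_jf_{j,t}$ and accept with probability $q_t=\min(1,s_t)$.
4. Put $\tilde g_t=0$ if $s_t>1$ and $g_t>0$, and $\tilde g_t=g_t$ otherwise. Multiply the level-$j$ weights in $(\ell_{j+1},\ell_j]$ by $1+\eta_j\tilde g_t$.

**Theorem 2.** *Let $D_j(\theta)$ be the depth at level $j$. For every fixed sequence $(p_t,Y_t)$ and every $\theta$, the expected regret of HIL-S against $\theta$ is at most*
$$\sqrt n+3\sum_{j=0}^J2^{j/2}\,\mathbb ED_j(\theta).$$
*Consequently, $R_n=O(n^{2/3}\ln^2n)$ for every stationary reversible chain.*

*Proof.* See Appendix B.

One might expect reversibility to restore the rate $\sqrt n$. It does not.

**Theorem 3.** *For every $n$ there are a stationary reversible chain and labels such that every full feedback algorithm, even one that knows their joint law, has*
$$R_n\ge\beta(1-\beta)\,n^{2/3}/250 .$$
*Moreover, given $X_t$, the labels up to round $t$ are independent of the future samples.*

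*Proof.* See Appendix C.

The chain runs $M$ binary searches side by side, advancing each once per $\Theta(M)$ rounds. To keep the chain reversible, each search drifts among its neighbours as a random walk. It therefore stays in view for about $M^2$ steps, and we take $M\approx n^{1/3}$.

Theorems 2 and 3 also show that the exponent in Theorem 1 cannot be lowered, and they determine the value of mixing.

**Corollary 2.** *Let $4\le\tau\le n$. Over stationary reversible chains with total variation mixing time at most $\tau$, the full feedback minimax regret is $\tilde\Theta(\sqrt n+\tau^{2/3})$. HIL-S attains it without knowing $\tau$.*

*Proof.* See Appendix D.

## VI. No-Local Feedback

Call an offload made to learn $Y_t$ a *probe*. It adds at most 1 to the cost. Probing at a fixed rate $\epsilon$, as HIL-N does, and running HIL-S on the probes gives the bound $\epsilon n+\tilde O(n^{2/3}\epsilon^{-1/3})$, which is at best $\tilde O(n^{3/4})$. To do better, we run fine levels only occasionally, until they have earned enough to pay for their own probes.

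An *improver* processes a stream of at most $n$ rounds. In each, it receives a suggested acceptance probability $y_t$, outputs its own probability $x_t$, and may probe. It uses feedback from its own probes only. Its *profit* is $\sum(x_t-y_t)g_t$ minus its number of probes.

An improver also keeps a nondecreasing *credit* $Z$, initially 0. It has *rate* $\rho$ if
$$\mathbb EZ\le\mathbb E[\text{profit}]+\rho\,\mathbb E[\text{number of rounds}],\tag{1}$$
even when its rounds are selected adaptively from the past. We write $\Delta Z$ for the increase of credit over a given stretch of rounds. Set $L=\lceil10\ln^2n\rceil$.

**The basic improver $\mathsf B(\rho)$, $0<\rho\le1$.** It keeps a point $w$, initially 0, in the triangle $\{w_1,w_2\ge0,\ w_1+w_2\le1\}$.

- It outputs $x_t=y_t+w_1(1-y_t)-w_2y_t$ and probes with probability $\rho$.
- It sets $v_t=(g_t/\rho)(1-y_t,-y_t)$ after a probe, and $v_t=0$ otherwise.
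- With $\eta=\rho^2$, it adds $\langle w,v_t\rangle+\eta|v_t|^2/2$ to a counter $S$, initially 0. It then replaces $w$ by the projection of $w+\eta v_t$ onto the triangle.
- Its credit is the running maximum of $(S-1/\eta)_+$.

**Lemma 2.** *$\mathsf B(\rho)$ has rate $2\rho$. From any state, on any fixed $k$ further rounds, with probability at least $1-3e^{-L}$,*
$$\Delta Z\ge\sum(e_t-y_t)g_t-\rho k-(L+2)/\rho^2$$
*for each of the three sequences $e\equiv0$, $e\equiv1$ and $e=x$.*

**The thinned improver $\mathsf T(\mathsf A)$.** Let $\mathsf A$ have rate $\rho$, and let the stream have at most $k$ rounds, numbered from 1. A *window* is a range $[m2^i,(m+1)2^i)$ with integers $m\ge1$, $i\ge0$. Each window is selected independently with probability $\epsilon$ when it begins.

A round is forwarded to $\mathsf A$ if it lies in a selected window, or if the credit $Z_{\mathsf A}$ has reached $\rho k$. Otherwise $\mathsf A$ is paused and $x_t=y_t$. The credit of $\mathsf T(\mathsf A)$ is $(Z_{\mathsf A}-\rho k)_+$.

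**Lemma 3.** *$\mathsf T(\mathsf A)$ has rate $\epsilon L\rho$. Fix further rounds $W$ with their suggestions, numbers $\varphi_t\le1$, and $u\ge1$. Suppose that, from any state and on any subinterval $W'$ of $W$, $\mathsf A$ earns credit at least $\sum_{W'}\varphi_t-u$ with probability at least $1-\delta$. Then, from any state and with probability at least $1-2\delta-e^{-L}$, $\mathsf T(\mathsf A)$ earns*
$$\Delta Z\ge\sum_W\varphi_t-8L^2(u+\rho k)/\epsilon .$$

**Algorithm 2 (HIL-C).** Let $a=64L^3$, and let $h$ be the least integer with $a^{3h}\ge n$.

1. Break ties between confidences by independent uniform tags from $\{1,\dots,n^4\}$. Maintain partitions at levels $0,\dots,h$ as in HIL-S, now with $\mathbb P(\text{rank}\ge j)=a^{-3j}$.
2. Let $I_j(t)$ be the level-$j$ interval containing $p_t$ just after its insertion. Rounds with the same tuple $(I_j(t),\dots,I_h(t))$ form a *level-$j$ group*. Its *children* are the level-$(j-1)$ groups inside it.
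3. The improver $\mathsf A_j$ serves a level-$j$ group. For each child it runs a copy of $\mathsf B(a^{-j})$. If $j\ge2$, that copy's output is the suggestion for a copy of $\mathsf T(\mathsf A_{j-1})$ with $\rho=4a^{1-j}$, $k=La^{3(j-1)}$ and $\epsilon=1/(2aL)$. The credit of $\mathsf A_j$ is the sum of these copies' credits.
4. Run $\mathsf A_h$ on each level-$h$ group, with suggestions 0. Offload if any component probes. Otherwise accept with the final output probability.

**Theorem 4.** *For every stationary reversible chain and arbitrary labels, HIL-C has $R_n=\tilde O(n^{2/3})$ under no-local feedback.*

*Proof.* Lemmas 2 and 3 and the theorem are proved in Appendix E.

**Remarks:**

1. By Theorems 3 and 4, the missing feedback costs at most a polylogarithmic factor in the worst case.
2. That factor is large in our analysis and has not been optimised. HIL-C identifies the rate and is not tuned for deployment.

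## VII. Algorithm Implementation and Computational Complexity

Both algorithms access confidences only through comparisons.

**Proposition 1.** *A round takes $O(\ln n)$ expected operations in HIL-S and $O(\ln^2n)$ in HIL-C.*

*Proof.* The partitions of HIL-S form a skip list with one weight per link. Apart from the level totals, a round touches only links on or next to the search path of $p_t$. There are $O(1)$ of these per level in expectation. HIL-C spends $O(\ln n)$ operations per level on lookups and window coins. ∎

## VIII. Conclusion

Reversibility removes $\lambda_{\min}$ from HI learning without any mixing assumption, and the minimax regret is $\tilde\Theta(n^{2/3})$ in both feedback settings. Our hard chain has extremely small gaps, and we have not determined the best rate for a prescribed $\lambda_{\min}$. The analogue of Corollary 2 for no-local feedback is also open.

## Appendix A: Proof of Theorem 1

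Extend the chain to all integer times. Write $D_m(\theta)$ for the depth on rounds $1,\dots,m$. Norms and inner products are in $L^2(\pi)$.

**Step 1: a threshold chosen from the last sample.** We show that, for every stationary reversible chain and every function $\vartheta$,
$$\mathbb ED_m(\vartheta(X_m))\le b(m):=C_0m^{2/3}\ln(2m),\tag{2}$$
where $C_0\ge1$ is absolute.

Relative to a set of other rounds, the *left gap* of $t$ is $(\max\{p_r:p_r\le p_t\},\,p_t]$ and the *right gap* is $(p_t,\,\min\{p_r:p_r\ge p_t\}]$. The default endpoints are $-1$ and $2$. Round $t$ splits the interval of $\theta$ exactly when $\theta$ lies in one of its gaps relative to the earlier rounds. We treat left gaps, as the argument for right gaps is identical.

Cut $(-1,2]$ at all values of $p$, and replace $\vartheta(x)$ by a uniform point of its piece. This changes no gap membership.

Fix $s=2^i<m$. For $s<t\le\min(2s,m)$, the lags $m-t$ lie in a set of $s$ consecutive nonnegative integers. Let $\mu_x$ be the law of $\vartheta(X_d)$ given $X_0=x$, with $d$ uniform on this set. Let $F_x$ be its distribution function. For $k\le s$, telescoping gives
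$$\Big|F_x-\sum_yP^k(x,y)F_y\Big|\le k/s\quad\text{everywhere}.$$
The pair $(X_0,X_k)$ is exchangeable and $\int F\,dF=1/2$. So Lemma 1 gives
$$\mathbb EV(\mu_{X_0},\mu_{X_k})\le96\,\mathbb E\int(F_{X_0}-F_{X_k})F_{X_0}\,dF_{X_0}\le48k/s.\tag{3}$$

Let $G_t$ be the left gap of $t$ relative to its $s$ predecessors and $s$ successors. The intervals $G_0,\dots,G_{s-1}$ are disjoint. Join time 0 to each time $t<s$ by dyadic steps, at most one of each length. Minkowski's inequality gives
$$\Big(\sum_{t=0}^{s-1}\mu_{X_t}(G_t)^3\Big)^{1/3}\le1+\sum_{j=0}^{i-1}\Big(\sum_{r=0}^{s/2^j-1}V\big(\mu_{X_{r2^j}},\mu_{X_{(r+1)2^j}}\big)\Big)^{1/3}.$$
By (3), each term of the outer sum has $L^3$ norm below 4. Hence $\mathbb E\mu_{X_0}(G_0)^3\le(1+4i)^3/s$.

Let $U$ and $U'$ be the $\mu_{X_0}$-masses of the left gaps of round 0 relative to its $s$ predecessors and its $s$ successors, respectively. Given $X_0$ they are independent and identically distributed, and $\mu_{X_0}(G_0)=\min(U,U')$.

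Put $A=\mathbb E[\min(U,U')^3\mid X_0]$. Then $z^3\,\mathbb P(U>z\mid X_0)^2\le A$, so
$$\mathbb E[U\mid X_0]\le\int_0^\infty\min\big(1,\sqrt{A/z^3}\big)\,dz=3A^{1/3}.$$
By the Markov property and stationarity, the left gaps of the rounds in $(s,2s]$ contribute at most $s\,\mathbb EU$ to the expected depth. By Jensen's inequality this is at most $3(1+4i)s^{2/3}$. Summing over $i$ and both sides, and adding round 1, proves (2).

**Step 2: a weighted version.** For nonnegative $f,f'$ of norm 1, we claim
$$\mathbb E\big[(P^mf)(X_1)\,D_m(\vartheta(X_m))\,(P^mf')(X_m)\big]\le64e\,b(m).\tag{4}$$
By continuity assume $f,f'>0$. Put
$$\gamma=\frac m{m+1},\qquad v=P^m(I+P)(f+f'),\qquad\psi=\sum_{r\ge0}\gamma^rP^r\big|(I-\gamma P)v\big|.$$
Then $\psi\ge v\ge\max(P^mf,P^mf')$ and $\gamma P\psi\le\psi$. For $\lambda\in[-1,1]$,
$$(1-\gamma\lambda)(1+\lambda)|\lambda|^m\le2(1-\gamma)+(1-\lambda^2)|\lambda|^m\le\frac2{m+1}+\frac1m.$$
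The spectral theorem therefore gives $\|\psi\|\le8$.

Define a new chain with transition probabilities $\gamma P(x,y)\psi(y)/\psi(x)$, placing the leftover probability on the diagonal. It is reversible with respect to $\psi^2\pi/\|\psi\|^2$. In stationarity, it gives each path $x_1,\dots,x_m$ at least $\gamma^{m-1}\psi(x_1)\psi(x_m)/64$ times its original probability. Since $\gamma^{m-1}\ge1/e$, applying (2) to the new chain proves (4).

**Step 3: an exponential moment.** For $\lambda>0$ define the monotone operator
$$(Tf)(x)=\max_\theta\mathbb E\big[(1+\lambda D_m(\theta))f(X_1)\mid X_m=x\big].$$
Using the maximiser as $\vartheta$ in (4) gives
$$\|P^mTP^mf\|\le(1+64e\lambda b(m))\|f\|\quad\text{for }f\ge0.$$

Let $K$ be a multiple of 3. Take $K$ consecutive blocks of length $m$ that end by round $r$, and let $N_1,\dots,N_K$ be the depths of $p_r$ on them. Read the chain backwards from $r$, so that $p_r$ is known on entering each block. For each residue class of indices modulo 3, the Markov property gives
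$$\mathbb E\prod_l(1+\lambda N_l)\le\langle1,TP^{2m+1}T\cdots P^{2m+1}T1\rangle\le(1+64e\lambda b(m))^{K/3}.\tag{5}$$
The last step uses $P1=1$ and self-adjointness to supply the two outer factors $P^m$.

**Step 4: all thresholds.** Let $m$ now be the total length, and $K$ the least multiple of 3 with $K^{2/3}\ge9L$. Put
$$d_i=\Lambda K^{2i/3},\qquad\Lambda=504\,C_0K^{1/3}\ln(2m).$$
We show inductively that $p_r$ has depth at most $d_i$ on every aligned block of length $K^i$ that ends by round $r\le m$. The case $i=0$ is trivial.

For the next length, apply (5) to the $K$ sub-blocks with $\lambda=1/d_i$. When $N_l\le d_i$, we have $1+\lambda N_l\ge2^{N_l/d_i}$. By Markov's inequality, outside an additional event of probability $3e^{-L}$,
$$\sum_lN_l\le\frac{64eK\,b(K^i)+3Ld_i}{\ln2}\le d_{i+1}.$$
Subadditivity completes the step. There are at most $m^2/3$ pairs consisting of a round and an aligned block longer than 1. The total failure probability is therefore at most $m^2e^{-L}$.

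Finally, fix $\theta$ and let $r$ be the last round that splits its interval. Until then $\theta$ and $p_r$ share an interval, so $D_m(\theta)=D_r(p_r)$. The range $[1,r]$ is a union of at most $\min(K,m/K^i)$ aligned blocks of each length $K^i\le m$. Hence
$$H\le3K^{1/3}\Lambda m^{2/3}=O(Lm^{2/3}\ln(2m)).\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $e_{j,t}$ indicate that $\theta\in(\ell_{j+1},\ell_j]$ in round $t$. These ranges partition $(-1,p_t]$, so $e_t(\theta)=\sum_je_{j,t}$. Checking the cases in step 4 of the algorithm gives
$$(e_t(\theta)-q_t)g_t\le(e_t(\theta)-s_t)\tilde g_t=\sum_j(e_{j,t}-f_{j,t})\tilde g_t.$$

The logarithm of the final total weight at level $j$ is at most $\eta_j\sum_tf_{j,t}\tilde g_t$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the interval of $\theta$ has final log-weight at least
$$-D_j(\theta)\ln2+\eta_j\sum_te_{j,t}\tilde g_t-\eta_j^2\sum_te_{j,t}.$$
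Thus level $j$ contributes at most $D_j(\theta)\ln2/\eta_j+\eta_j\sum_te_{j,t}$.

If $j<J$ and $e_{j,t}=1$, then $p_t$ is interior to the level-$(j+1)$ interval that contained $\theta$ before round $t$. This latter event is independent of the current rank, and it leads to a split with probability $2^{-j-1}$. Therefore
$$\mathbb E\sum_te_{j,t}\le2^{j+1}\,\mathbb ED_{j+1}(\theta).$$
For $j=J$ use $\eta_Jn\le\sqrt n$. Summing proves the first claim. By Corollary 1, level $j$ then contributes $O(2^{-j/6}n^{2/3}\ln^2n)$, which proves the second. ∎

## Appendix C: Proof of Theorem 3

**Step 1: tuples whose subtuples look alike.** For all $k$ and $\delta>0$, there is a finitely supported random increasing $2k$-tuple $\zeta$ in $(0,1)$ with the following property. For each $k$-subset $A$ of indices, the law $\nu_A$ of $\zeta_A$ satisfies $\|\nu_A-\nu\|_1\le\delta$, where $\nu=\nu_{\{1,\dots,k\}}$.

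To see this, restrict to a finite grid. By the minimax theorem, the least value of $\sum_A\|\nu_A-\nu\|_1$ equals
$$\max_{|f_A|\le1}\ \min_\zeta\ \sum_A\big(f_A(\zeta_A)-f_A(\zeta_{\{1,\dots,k\}})\big).$$
On a large enough grid, Ramsey's theorem gives a $2k$-tuple on whose $k$-subtuples every $f_A$ varies by at most $\delta/\binom{2k}k$.

**Step 2: frames.** Let $M=\lceil2n^{1/3}\rceil$, and let $d$ be large. A *frame* is an increasing $k$-tuple divided into consecutive *sections* indexed by $|i|\le n+M$. Each section has $2d+1$ points, so it has $d$ gaps below its middle point and $d$ above.

A *cut vector* $c$ selects one gap in each section. The cuts divide the frame into *runs*, where run $i$ lies between cuts $i$ and $i+1$. The two end runs are numbered accordingly.

Given cut vectors $c,c'$ for an old and a new frame, and $\sigma=\pm1$, interleave the frames by placing old run $i$ at position $2i$ and new run $i$ at position $2i+\sigma$. Then
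$$\text{new run } i \text{ lies inside old cut } i+(1+\sigma)/2,\tag{6}$$
whenever that cut exists. Let $A,A'$ be the index sets of the two frames in the merged order, and put
$$Q_{c,c',\sigma}(z,z')=\mathbb P(\zeta_A=z,\ \zeta_{A'}=z')\,\min\Big\{1,\frac{\nu(z)}{\nu_A(z)},\frac{\nu(z')}{\nu_{A'}(z')}\Big\}.$$
Both marginals of $Q_{c,c',\sigma}$ are at most $\nu$, and its mass is at least $1-\delta$. Also,
$$Q_{c,c',\sigma}(z,z')=Q_{c',c,-\sigma}(z',z).\tag{7}$$

**Step 3: the chain.** A state is $(z,\xi,j)$. Here $z\sim\nu$ is a frame, $\xi$ holds one Bernoulli($\beta$) bit per section, and $j$ is uniform on $\{-M,\dots,M\}$, all independent. The confidence is the middle point of section $j$.

On entering round $t$, toss a fresh Bernoulli($\beta$) label $Y_t$ and do one of the following.

- *Write*, with probability $1/3$: set $\xi_j=Y_t$.
- *Seek*, with probability $1/3$: resample $j$.
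- *Move*, with probability $1/(3M)$: draw fresh bits $\xi'$ and a fair sign $\sigma$. Independently choose each cut $c_i$ uniformly among the upper gaps if $\xi_i=1$, and among the lower gaps otherwise. Choose $c'$ from $\xi'$ likewise. Go to $(z',\xi',j)$ with probability $Q_{c,c',\sigma}(z,z')/\nu(z)$. With the leftover probability the move *fails* and the state is unchanged.
- Otherwise, stay.

Each operation satisfies detailed balance, the move by (7). The label $Y_t$ is independent of $p_1,\dots,p_t$ and of the earlier labels. So every algorithm pays $\beta n$ in expectation, and
$$R_n=\mathbb E\max_\theta\sum_t(Y_t-\beta)\mathbb 1(p_t<\theta).\tag{8}$$

**Step 4: a good threshold.** We analyse the bits, cuts and signs as if no move failed. This agrees with the true process through round $n$ except with probability $n\delta$.

Moves divide the $n$ rounds into epochs $0,\dots,R$. Continue the last epoch until its closing move. Every epoch then has outgoing cuts, and each epoch $r\ge1$ also has incoming cuts and a sign $\sigma_r$. Set $i_R=0$ and
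$$i_{r-1}=i_r-\chi_r+(1+\sigma_r)/2,$$
where $\chi_r$ indicates that, in section $i_r$ of epoch $r$, the outgoing cut is below the incoming cut. If these cuts coincide, let $\chi_r$ be a fair bit. The probability of any coincidence tends to zero as $d\to\infty$.

Without coincidences, outgoing cut $i_r$ lies within the incoming run $i_r-\chi_r$. By (6), it lies within outgoing cut $i_{r-1}$ of the previous epoch. These gaps are thus nested, and we take $\theta$ inside the innermost. For $t$ in epoch $r$, we then have $p_t<\theta$ exactly when
$$j_t<i_r,\quad\text{or}\quad j_t=i_r\text{ and the epoch ends with }\xi_{i_r}=1.\tag{9}$$

**Step 5: its gain.** Condition on the *schedule*, meaning all operation types and all $j_t$. The remaining random choices of different epochs are independent.

Within an epoch, the incoming and outgoing cuts of a section are exchangeable. Indeed, their bits are equal if the section receives no write, and independent otherwise. Hence $\chi_r$ is fair. So $i_R,i_{R-1},\dots$ is a centred random walk with step variance $1/2$, whose law depends on the schedule only through $R$. Moreover, $i_r$ is independent of the labels in epoch $r$.

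Call $t$ *final* if it is the last write to section $j_t$ in its epoch. Multiply $Y_t-\beta$ by the indicator of (9). The conditional mean of the product is $\beta(1-\beta)\mathbb P(i_r=j_t\mid\text{schedule})$ if $t$ is final, and zero otherwise. By symmetry, $j_t$ is uniform given the operation types and finality. The total expected gain is therefore
$$\frac{\beta(1-\beta)}{2M+1}\sum_t\mathbb P(t\text{ is final},\ |i_r|\le M).$$

A round is final if it writes, the next round seeks another section, and a move precedes any return. This has probability
$$\frac19\cdot\frac{2M}{2M+1}\cdot\frac{2M+1}{3M+1}\ge\frac1{18}.$$
Chebyshev's inequality gives $\mathbb P(|i_r|>M)\le\mathbb ER/(2M^2)\le n/(6M^3)\le1/48$. Since $2M+1\le7n^{1/3}$, the gain is at least $\beta(1-\beta)n^{2/3}/203$. Taking $\delta$ small and $d$ large, (8) proves the theorem. ∎

## Appendix D: Proof of Corollary 2

For the upper bound, fix a level $j$ and divide time into blocks of $\tau\lceil4\log_2n\rceil$ rounds, completing the last one. The blocks of either parity are within total variation $n^{-3}$ of an i.i.d. family.

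A block that splits the interval of $\theta$ sets a strict record among the blocks of its parity. The record is for either $\min\{p_t:p_t\ge\theta\}$ or $\max\{p_t:p_t<\theta\}$, taken over the rounds kept at level $j$.

The number $N$ of strict records among at most $n$ i.i.d. variables satisfies $\mathbb E2^N\le n+1$. To bound the record counts for all $\theta$, it suffices to consider $\theta=2$ and the values in the blocks of that parity. Each such value is independent of the other blocks. A union bound shows that, with probability $1-O(1/n)$, only $O(\ln n)$ blocks split the interval of any one threshold.

By a Chernoff bound and Theorem 1, all blocks have height $\tilde O(1+(\tau/2^j)^{2/3})$ with the same probability. Theorem 2 gives the upper bound.

For the lower bound, take the chain of Theorem 3 for horizon $\tau$, and resample its state from $\pi$ with probability $2/\tau$ per round. It remains reversible and has mixing time at most $\tau$. With probability at least $1/16$, the first $\tau$ rounds contain no resampling. The best threshold for those rounds always has nonnegative gain on them, and has zero expected gain afterwards. So (8) is $\Omega(\tau^{2/3})$. A constant confidence with independent Bernoulli($\beta$) labels gives $\Omega(\sqrt n)$. ∎

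## Appendix E: Proofs for No-Local Feedback

### Proof of Lemma 2

Projection does not increase distances to points $w^*$ of the triangle. Telescoping over any stretch of rounds gives
$$\Delta S\ge\sum\langle w^*,v_t\rangle+\frac{|w_{\rm end}-w^*|^2-|w_{\rm start}-w^*|^2}{2\eta}.\tag{10}$$
Taking $w^*=0$ shows that $S\ge0$ and that $S$ never falls by more than $1/\eta$. Hence $S-1/\eta\le Z\le S$.

In each round the expected increment of $S$ is at most $(x_t-y_t)g_t+\rho/2$, and the expected number of probes is $\rho$. This proves the rate.

For each of the three sequences, let $r_t=(e_t-y_t)g_t$. Let $\hat r_t$ be $r_t/\rho$ after a probe and 0 otherwise. Then $\Delta Z\ge\sum\hat r_t-2/\eta$. For the constant sequences this follows from (10) at the other two vertices, and for $e=x$ from the definition of $S$.

Since $\eta|\hat r_t|\le1$,
$$\mathbb E[e^{-\eta\hat r_t}\mid\text{past}]\le1-\eta r_t+\eta^2/\rho\le e^{-\eta(r_t-\rho)}.$$
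By Markov's inequality, $\sum\hat r_t\ge\sum r_t-\rho k-L/\eta$ except with probability $e^{-L}$. ∎

### Proof of Lemma 3

Among the windows that begin in the first $T$ rounds, those of any one length have total length at most $T$. There are at most $L$ lengths. So the number $T'$ of rounds in selected windows satisfies $\mathbb ET'\le\epsilon L\,\mathbb ET$, even if $T$ is a stopping time.

The improver $\mathsf A$ receives at most $T'+k\mathbb 1(Z_{\mathsf A}\ge\rho k)$ rounds, while $Z\le Z_{\mathsf A}-\rho k\mathbb 1(Z_{\mathsf A}\ge\rho k)$. Substituting these into (1) for $\mathsf A$ proves the rate.

Put $U=u+\rho k$ and $N=\lceil L/\epsilon\rceil$. If no prefix sum of $\varphi$ on $W$ exceeds $N(2LU+1)$, the second claim follows from $\Delta Z\ge0$. Otherwise, let $t^*$ be the first round at which one does.

Cutting greedily gives $N$ disjoint intervals that end by $t^*$, each with sum at least $2LU$. Each is a disjoint union of at most $2L$ windows, so it contains a window with sum at least $U$. One of these $N$ windows is selected, except with probability $e^{-L}$. On the first selected one, $\mathsf A$ earns at least $\rho k$, except with probability $\delta$.

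Thus $Z_{\mathsf A}\ge\rho k$ holds by round $t^*$. Let $\sigma$ be the first moment from the start of $W$ at which it holds. After $\sigma$, every round is forwarded and all new credit is passed on. Except with a further probability $\delta$,
$$\Delta Z\ge\sum_{t\in W,\,t>\sigma}\varphi_t-u\ge\sum_W\varphi_t-N(2LU+1)-1-u.$$
The subtracted terms total at most $8L^2U/\epsilon$. ∎

### Proof of Theorem 4

**Step 1: the groups.** The tagged samples still form a stationary reversible chain, and their keys are distinct except with probability $n^{-2}$. Level-0 groups are then single rounds.

Except with probability $O(1/n)$, every level-$j$ group has at most $La^{3j}$ rounds and at most $La^3$ children:

- A longer group requires $La^{3j}$ successive arrivals in one interval to have rank below $j$. This has probability at most $e^{-L}$ for each starting round.
- More children require at least $La^3/2$ adjacent level-$(j-1)$ cuts, at some time, to have rank below $j$. This has probability at most $n^2e^{-L/2}$.

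The exceptional events add $O(1)$ to the regret. Outside them, condition on the samples, labels, tags and ranks, and put $e_t=e_t(\theta^*)$.

*Mark* a level-$j$ group if its interval $I_j$ contains $\theta^*$. On unmarked groups $e_t$ is constant. The tuple of intervals containing $\theta^*$ changes only by a split and never recurs. So the marked groups of level $j$ occupy disjoint time spans, and their number $M_j$ satisfies
$$M_j\le1+\sum_{i\ge j}D_i(\theta^*).\tag{11}$$

**Step 2: the rate.** Profits add when improvers are placed in series. By Lemmas 2 and 3 and induction, $\mathsf A_j$ has rate
$$2a^{-j}+\epsilon L\cdot4a^{1-j}=4a^{-j}.$$

**Step 3: the credit.** Put $u_j=6L^2a^{2j+3}$ and define the charges
$$c_{j,t}=\sum_{1\le i<j}u_{i+1}\mathbb 1(t\text{ is the first round of a marked level-}i\text{ group}).$$
Let $W$ be consecutive rounds of a level-$j$ group, with fixed suggestions. We claim that, from any state, $\mathsf A_j$ earns
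$$\Delta Z\ge\sum_W\big((e_t-y_t)g_t-c_{j,t}\big)-u_j\tag{12}$$
except with probability $\delta_j=(6n)^je^{-L}$.

Apply Lemma 2 to each child meeting $W$. If the child is unmarked, or if $j=1$, use the constant sequence $e$. Otherwise use the outputs $x$ of that child's copy of $\mathsf B$. Each application loses at most $3La^{2j}$, so together they lose at most $u_j/2$. This proves (12) for $j=1$.

For $j\ge2$ and a marked child, condition on those outputs $x$. They are independent of the fresh coins of $\mathsf T(\mathsf A_{j-1})$. By induction, Lemma 3 applies with $\varphi_t=(e_t-x_t)g_t-c_{j-1,t}$ and $u=u_{j-1}$. Its loss is at most
$$16aL^3\big(u_{j-1}+4La^{2j-2}\big)\le32aL^3u_{j-1}=u_j/2.$$
Marked children have disjoint spans, so at most one that meets $W$ starts before $W$. The remaining half of $u_j$ covers that child, and the charges $c_{j,t}-c_{j-1,t}$ cover the others. All unused credits are nondecreasing, so (12) follows. The failure probability is at most $n(4e^{-L}+2\delta_{j-1})\le\delta_j$.

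**Step 4: the regret.** Since $h\le\ln n$, we have $\delta_h\le n^{-7}$. The expected number of level-$h$ groups is at most $1+2na^{-3h}\le3$. The expected cost of HIL-C is at most $\beta n$ minus the expected total profit. Combining (1) and (12) gives
$$R_n\le4a^{-h}n+3u_h+\sum_{1\le j<h}u_{j+1}\,\mathbb EM_j+O(1).$$
By (11) and Corollary 1, $\mathbb EM_j=O(a^{-2j}n^{2/3}\ln^2n)$ for $j<h$. Since $n\le a^{3h}<a^3n$,
$$R_n=O\big(hL^2a^5\,n^{2/3}\ln^2n\big)=\tilde O(n^{2/3}).\qquad∎$$
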